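\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Am}{{\bf A}}
\newcommand{\tauv}{\boldsymbol{\tau}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\Ws}{\mathsf{W}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Log-Concave Worker Reputations Make Message Passing Optimal at a Universal Rate on Tree-Like Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the distance between message passing and the best possible decision in a crowd work system whose requester knows the workers only through their reputations. Tasks are binary, and each worker's error probability is drawn independently from a known log-concave distribution on $[0,1/2]$, which may vary from worker to worker. Maximum-entropy and uniform reputation classes are examples. We prove that: i) if the allocation graph is a tree up to distance $2n-1$ from a task, then $n$ iterations decide that task with an error probability at most $0.95^{(n-1)/2}$ above the optimum, regardless of the degrees and of the log-concave distributions involved; ii) under the same condition, losing a random fraction $\delta$ of the answers, or learning the exact reliability of a random fraction $\delta$ of the workers, changes this error probability by at most $4\sqrt\delta$; iii) without log-concavity, the first statement fails. In particular, for log-concave reputations, message passing is asymptotically optimal on random regular allocations of $T$ tasks at all degrees $T^{o(1)}$. This includes the regime of few workers per task, which was left open by Ok, Oh, Shin and Yi.
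\end{abstract}

\section{Introduction}

In a microtask-based crowd work system, a requester submits each task to several unreliable workers and combines their answers. Two sources indicate whom to trust. The first is a worker's \emph{reputation}, which is available in advance but is coarse. The second is her agreement with other workers on the current tasks. The optimal decision uses both. It couples all the tasks, and its direct evaluation requires a sum over all their possible solutions.

Tarable, Nordio, Leonardi and Ajmone Marsan~\cite{TNLA} combine the two sources through a message-passing (MP) algorithm, in which each reputation class is represented by a maximum-entropy distribution on $[0,1/2]$. The algorithm performs well in their simulations. Their analysis, however, concerns workers whose error probabilities are known exactly. It thus leaves open whether MP extracts the full value of an \emph{imprecise} reputation, how many iterations this takes, and whether a little more reputation information can trigger a large gain.

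We answer these questions on tree-like allocations. The answer rests on two features of the prior chosen in~\cite{TNLA}: it is log-concave, and it excludes malicious workers.

\subsection{Previous work}

The worker model goes back to Dawid and Skene~\cite{DS}. Karger, Oh and Shah~\cite{KOS} proved that random regular allocations, with a linear iterative decision, are order-optimal in budget. Liu, Peng and Ihler~\cite{LPI} introduced belief propagation with a general prior, of which the algorithm of~\cite{TNLA} is a multi-class form.

The closest work is by Ok, Oh, Shin and Yi~\cite{OOSY}. For random allocations with $\ell$ workers per task and $r$ tasks per worker, they prove that MP is asymptotically optimal when $\ell$ exceeds a constant that depends on $r$ and on the prior. They allow more general priors than we do, and they leave smaller $\ell$ open. Schmidt and Zdeborov\'a~\cite{SZ} showed, in a dense limit, that message passing can be suboptimal when most workers are spammers. Hence some assumption on the prior is to be expected.

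A parallel question arises for the Ising model on trees. Following~\cite{EKPS,MNS,ACGP}, Yu and Polyanskiy~\cite{YP} proved uniqueness of the nontrivial belief-propagation fixed point at all degrees, through a strict but non-multiplicative contraction. Their theorem concerns pairwise interactions, whereas a worker couples all her tasks. Large interactions can behave differently~\cite{GP}.

We borrow three ideas from this literature. The comparison with an oracle placed on the boundary of a tree is from~\cite{MNS,OOSY}. The idea of measuring a perturbation relative to the strength of the channel is from~\cite{YP}. Our test functions are those behind the $\chi^2$ characterization of the ``less noisy'' channel order~\cite{MP}.

\subsection{Our contribution}

We show that a log-concave worker reduces a suitably normalized perturbation of her incoming messages by a factor of at least $0.95$, and that a task never increases it. Neither statement depends on the degree of the node. For known log-concave reputations on $[0,1/2]$ and tree-like allocations, our main findings are:
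\begin{itemize}
\item $O(\log(1/\epsilon))$ iterations of MP come within $\epsilon$ of the optimal error probability. The implied constant is absolute, and degrees, reputations and known task difficulties may all be heterogeneous;
\item there are no threshold effects: small random changes in the budget or in the reputation information have uniformly small consequences;
\item the mutual information between answers and solutions, which~\cite{TNLA} replaces by a proxy when reputations are imprecise, can be evaluated by MP.
\end{itemize}
We also give a short argument that MP can be far from optimal for hammer-spammer classes, in line with~\cite{SZ}.

\section{System Assumptions}

There are $T$ tasks, with independent uniform solutions $\tau_t\in\{\pm1\}$. Worker $w$ has an error probability $p_w\in[0,1/2]$, and we call $\xi_w=1-2p_w\in[0,1]$ her \emph{reliability}. Reliabilities are independent of each other and of the solutions. The requester does not know $\xi_w$, but knows its law $f_w$, which we call the \emph{reputation} of $w$.

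An allocation is a bipartite graph between tasks and workers, fixed in advance. Each edge carries a known coefficient $\gamma_{tw}\in[0,1]$, which describes how easy task $t$ is for worker $w$. Given the solutions and the reliabilities, the answers $a_{tw}\in\{\pm1\}$ are independent, with mean $\gamma_{tw}\xi_w\tau_t$. Thus $\gamma_{tw}=1$ gives a binary symmetric channel with error probability $p_w$. The answers form the array $\Am$.

Except in Section~\ref{sec:hs}, every reputation is \emph{log-concave}: it is either a point mass or has a density whose logarithm is concave, with the value $-\infty$ allowed.

\medskip\noindent{\bf Remark 1.}
The following reputations are log-concave:
\begin{itemize}
\item an exactly known error probability;
\item the maximum-entropy densities, proportional to $e^{\lambda p}$ on $[0,1/2]$;
\item the uniform law on any subinterval of $[0,1/2]$;
\item the law of a worker from a log-concave population, given that her number of errors on $N$ training tasks lies in a range $[j,j']$.
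\end{itemize}
In the last case the likelihood is the probability that $U_{(j)}\le p<U_{(j'+1)}$, for uniform order statistics. This is a marginal of the indicator of a convex set, so it is log-concave in $p$ by Pr\'ekopa's theorem~\cite{Pre}. The classes in Scenario~4 of~\cite{TNLA} are formed by such thresholding.

\medskip\noindent{\bf Remark 2.}
A task whose solution is known can be represented by attaching to it an extra worker with $\xi=\gamma=1$ and no other task.

\section{Decision Algorithms}

Each rule below outputs the sign of an estimate of $\tau_t$, with ties broken at random. We denote by $\Bc_n(t)$ the subgraph induced by the nodes within distance $2n-1$ of task $t$. It is a tree, for example, when the allocation has girth at least $4n$.

\subsection{Optimal decision}
The estimate $m_t^*=\EE[\tau_t|\Am]$ gives the smallest possible error probability, denoted by $P^*_{e,t}$.

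\subsection{Message passing}
Start from $M^{(0)}_{w\to t}=\EE\,\xi_w$. For $n=1,2,\dots$, set
\begin{align*}
m^{(n)}_{t\to w}&=\tanh\sum_{w'\ne w}\artanh\big(\gamma_{tw'}a_{tw'}M^{(n-1)}_{w'\to t}\big),\\
M^{(n)}_{w\to t}&=\text{the mean of the law proportional to } f_w(d\xi)\prod_{t'\ne t}\big(1+\gamma_{t'w}a_{t'w}m^{(n)}_{t'\to w}\,\xi\big),
\end{align*}
where $w'$ and $t'$ range over neighbors. The estimate $m_t^{(n)}$ is given by the first formula with no neighbor omitted, and its error probability is $P^{(n)}_{e,t}$. For $\gamma\equiv1$ this is the algorithm of~\cite{TNLA}, written in terms of means. When $\Bc_n(t)$ is a tree, $m_t^{(n)}$ is the conditional mean of $\tau_t$ given the answers in $\Bc_n(t)$.

\subsection{Oracle-aided decision}
Let $\bar m_t^{(n)}$ be the conditional mean of $\tau_t$ given $\Am$ and the reliabilities of the workers at distance exactly $2n-1$ from $t$. Given these reliabilities, the answers outside $\Bc_n(t)$ are independent of everything inside. They can therefore be dropped from the conditioning.

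We compare rules through the second moment of their estimates. A conditional mean $m$ of $\tau_t$ has error probability $(1-\EE|m|)/2$. If $m'$ is conditioned on more data than $m$, the two error probabilities differ by at most
\begin{equation}\label{eq:compare}
\tfrac12\EE|m'-m|\le\tfrac12\sqrt{\EE\,m'^2-\EE\,m^2}.
\end{equation}

\section{Results}

Throughout, $\kappa=0.95$.

\subsection{Optimality of message passing}

\begin{proposition}[Main result]\label{p:main}
If reputations are log-concave and $\Bc_n(t)$ is a tree, then
\begin{equation}\label{eq:main}
\EE\big(\bar m^{(n)}_t\big)^2\le e^{3\kappa^{n-1}}\,\EE\big(m^{(n)}_t\big)^2 .
\end{equation}
Consequently,
\[
0\le P^{(n)}_{e,t}-P^*_{e,t}\le\tfrac12\EE\big|m_t^*-m_t^{(n)}\big|\le\kappa^{(n-1)/2}.
\]
\end{proposition}
The proof is in Section~\ref{sec:contr}.

Consider a random allocation from the configuration model, with $\ell$ workers per task and $r$ tasks per worker, where $\ell r\ge2$. The probability that $\Bc_n(t)$ is not a tree is at most $3(\ell r)^{2n+1}/T$; see \cite[Lemma~5]{KOS}, as stated in~\cite{OOSY}. The expected excess error of MP is therefore at most
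\[
\kappa^{(n-1)/2}+3(\ell r)^{2n+1}/T .
\]
With $n=\lfloor\log T/(4\log(\ell r))\rfloor$, this tends to zero whenever $\ell r=T^{o(1)}$, even if the reputations change with $T$. For log-concave reputations on $[0,1/2]$, this settles the question of~\cite{OOSY} at every pair of degrees.

\subsection{Sensitivity to budget and reputation information}

\begin{proposition}\label{p:sens}
Let reputations be log-concave, let $\Bc_n(t)$ be a tree, and put $J=\EE(m_t^{(n)})^2$. Let $J_\delta$ be the same quantity after one of the following changes, which MP takes into account.
\begin{enumerate}
\item If each answer is lost independently with probability $\delta$, then $(1-\delta)^{46}J\le J_\delta\le J$.
\item If each reliability is disclosed independently with probability $\delta$, then $J\le J_\delta\le e^{54\delta}J$.
\end{enumerate}
In either case, $P^{(n)}_{e,t}$ changes by at most $4\sqrt\delta$, and $P^*_{e,t}$ by at most $4\sqrt\delta+\kappa^{(n-1)/2}$.
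\end{proposition}
The proof is also in Section~\ref{sec:contr}.

\subsection{Overall mutual information}

Let $m^{(n)}_{t,s}$ be the MP estimate for task $t$ when every other solution is supplied independently with probability $s$, as in Remark~2. Let $H_b$ be the binary entropy, in bits.

\begin{proposition}\label{p:mi}
If reputations are log-concave and the allocation has girth at least $4n$, then
\[
\left|\frac{I(\Am;\tauv)}{T}-1+\frac1T\sum_t\int_0^1\EE\,H_b\Big(\frac{1+m^{(n)}_{t,s}}2\Big)\,ds\right|\le2\kappa^{(n-1)/4}.
\]
\end{proposition}
The sum is an average of bounded functions of MP outputs, so it can be estimated by simulation. The proof is in Appendix~\ref{app:last}.

\subsection{Hammer-spammer classes}\label{sec:hs}

\begin{proposition}\label{p:hs}
For every $\epsilon>0$ there exist $h,\ell,r$ with the following property. Let $\gamma\equiv1$, and let each reliability be $1$ with probability $h$ and $0$ otherwise. On every $(\ell,r)$-regular allocation, $T^{-1}\sum_tP^*_{e,t}\le\epsilon+2^{-T/2}$, whereas $P^{(n)}_{e,t}\ge1/2-\epsilon$ whenever $\Bc_n(t)$ is a tree.
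\end{proposition}
Excluding malicious workers is thus not enough by itself. The proof is in Appendix~\ref{app:last}.

\section{Contraction of Message Perturbations}\label{sec:contr}

\subsection{A common description of tasks and workers}

Root the tree $\Bc_n(t)$ at $t$. The second moments that we compare are continuous in the coefficients $\gamma$, so we may assume that all of these are below $1$.

Each node has a hidden variable $X$, which is a solution or a reliability. Its \emph{message} is the conditional mean of $X$ given the data in its subtree. For a child $i$, let $z_i$ be the product of the child's message with the coefficient and the answer on the connecting edge. We call $u_i=|z_i|<1$ an \emph{input} of the node.

The subtrees of the children are independent of each other and of $X$. Hence so are the inputs. Given the inputs and $X$, the $z_i$ are independent, and $z_i=\pm u_i$ with probability $(1\pm u_iX)/2$. The posterior law of $X$ is proportional to its prior times $\prod_i(1+z_iX)$, which is the MP recursion.

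Let $\mu_i$ and $V_i$ be the mean and variance of this law when factor $i$ is omitted. They are independent of $u_i$. Drop the index $i$, and write $\EE_i$ for the expectation given $u_i$ and all the other $z_j$. Under $\EE_i$, the value $z=\pm u$ has probability $(1+z\mu)/2$, and the message is
\[
M(z)=\mu+\frac{zV}{1+z\mu}.
\]
Direct expansion gives
\begin{equation}\label{eq:sym}
(1+z\mu)\big(1+cM(z)\big)=(1+c\mu)\big(1+zM(c)\big).
\end{equation}

For $|c|<1$ we use the test functions
\[
\chi_c(x)=\frac{x^2}{1-c^2x^2},\qquad
\frac{\chi_c''(x)}2=\frac12\sum_{b=\pm c}\frac1{(1+bx)^3}=\frac{1+3c^2x^2}{(1-c^2x^2)^3}.
\]
By~\eqref{eq:sym},
\[
\EE_i\frac1{1+cM}=\frac1{1+c\mu}\sum_{z=\pm u}\frac{(1+z\mu)^2}{2(1+zM(c))}
=\frac{1+(M(c)-\mu)^2\chi_{M(c)}(u)}{1+c\mu}.
\]
Averaging over $\pm c$, and using continuity at $c=0$, we obtain
\begin{equation}\label{eq:pull}
\EE_i\,\chi_c(M)=\chi_c(\mu)+\frac12\sum_{b=\pm c}\frac{V^2}{(1+b\mu)^3}\,\chi_{M(b)}(u).
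\end{equation}
So each input enters through a nonnegative combination of test functions of the same family.

Now let the experiment depend on a parameter $s$. In our applications, each input law is a finite mixture of fixed laws, with weights that are smooth in $s$. Write $D_i(\rho)=\frac{d}{ds}\EE\chi_\rho(u_i)$. Since $\EE\chi_c(M)$ is multilinear in the input laws, \eqref{eq:pull} yields
\begin{equation}\label{eq:der}
\frac d{ds}\EE\chi_c(M)=\sum_i\frac12\sum_{b=\pm c}\EE\left[\frac{V_i^2}{(1+b\mu_i)^3}\,D_i\big(M_i(b)\big)\right].
\end{equation}

\subsection{Two node inequalities}

Define $N_c(x)=x^2(1-x^2)\chi_c''(x)/2$ and
\[
C(\rho)=\max_{|x|\le1}\frac{(1-x^2)(1+3\rho^2x^2)}{(1-\rho^2x^2)^2}
=\begin{cases}1,&\rho^2\le1/5,\\[2pt]
\dfrac{(1+3\rho^2)^2}{16\rho^2(1-\rho^2)},&\rho^2\ge1/5.\end{cases}
\]
To evaluate the maximum, put $y=(1-x^2)/(1-\rho^2x^2)\in[0,1]$. The expression becomes $y(1+3\rho^2-4\rho^2y)/(1-\rho^2)$. The function $C$ is nondecreasing in $|\rho|$, and
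\begin{equation}\label{eq:C}
C(\rho)\ge1,\qquad (1-\rho^2)C(\rho)\ge3/4 .
\end{equation}

Let $Y\in[-1,1]$ be a variable whose law depends on $s$. For $\eta,\sigma\ge0$, consider the conditions
\begin{align*}
\Ts(\eta):&\quad \tfrac d{ds}\EE\chi_\rho(Y)\le\eta\,C(\rho)\,\EE\chi_\rho(Y)&&\text{for all }|\rho|<1,\\
\Ws(\eta,\sigma):&\quad \tfrac d{ds}\EE\chi_c(Y)\le\eta\,\EE N_c(Y)+\sigma\,\frac{\EE Y^2}{1-c^2}&&\text{for all }|c|<1.
\end{align*}
Both pass from $Y$ to $\gamma|Y|$, and hence from a message to the corresponding input. Indeed, $\chi_c(\gamma x)=\gamma^2\chi_{\gamma c}(x)$, $C(\gamma\rho)\le C(\rho)$, and $\gamma^2N_{\gamma c}(x)\le N_c(\gamma x)$.

\begin{proposition}[Task nodes]\label{p:task}
If all inputs of a task satisfy $\Ws(\eta,\sigma)$, its message satisfies $\Ts(\eta+4\sigma/3)$.
\end{proposition}

\begin{proposition}[Worker nodes]\label{p:worker}
If a worker has a log-concave reputation and all her inputs satisfy $\Ts(\eta)$, her message satisfies $\Ws(\kappa\eta,0)$.
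\end{proposition}

The proofs are in Appendices~\ref{app:task} and~\ref{app:worker}.

\subsection{Proof of Propositions~\ref{p:main} and~\ref{p:sens}}

We first examine the effect of a disclosure. Suppose that a worker's message $M$ satisfies $\Ws(\eta,0)$. Let $Y$ equal her reliability $\xi$ with probability $s$, and $M$ otherwise. By~\eqref{eq:cv} in Appendix~\ref{app:lc}, $\EE\xi^2\le2(\EE\xi)^2\le2\EE Y^2$. Therefore
\[
\tfrac d{ds}\EE\chi_c(Y)\le(1-s)\,\eta\,\EE N_c(M)+\EE\chi_c(\xi)\le\eta\,\EE N_c(Y)+\frac{2\EE Y^2}{1-c^2},
\]
so $Y$ satisfies $\Ws(\eta,2)$.

\begin{IEEEproof}[Proof of Proposition~\ref{p:main}]
Disclose each reliability at distance $2n-1$ independently with probability $s$. The root message $m$ is $m_t^{(n)}$ at $s=0$ and $\bar m_t^{(n)}$ at $s=1$.

The workers at distance $2n-1$ satisfy $\Ws(0,2)$, so the tasks at distance $2n-2$ satisfy $\Ts(8/3)$. Applying the two node inequalities $n-1$ times, the root satisfies $\Ts(\frac83\kappa^{n-1})$. For $\rho=0$ this reads $\frac d{ds}\EE m^2\le\frac83\kappa^{n-1}\EE m^2$, and integration gives~\eqref{eq:main}.

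Since $\EE(m_t^*)^2\le\EE(\bar m_t^{(n)})^2\le1$, it follows that $\EE(m_t^*)^2-\EE(m_t^{(n)})^2\le3\kappa^{n-1}$. Now apply~\eqref{eq:compare}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p:sens}]
For 1), keep each answer with probability $e^s$, where $s\le0$. A lost answer makes its input zero. This adds the term $\EE\chi_c(u)\le\EE u^2/(1-c^2)$ to the derivative for each input. Along an edge, $\Ts(\eta)$ thus becomes $\Ts(\eta+1)$, by~\eqref{eq:C}, and $\Ws(\eta,0)$ becomes $\Ws(\eta,1)$. Since $47\kappa+4/3\le46$, induction from the leaves shows that every task satisfies $\Ts(46)$.

For 2), disclose every reliability with probability $s$. Since $54\kappa+8/3\le54$, every task satisfies $\Ts(54)$.

Integrating at the root with $\rho=0$ gives the nontrivial bounds on $J_\delta$. The other two bounds are Jensen's inequality. In both cases $|J_\delta-J|\le54\delta$, so~\eqref{eq:compare} gives the claim for MP. The claim for $P^*_{e,t}$ follows from Proposition~\ref{p:main}, which also applies conditionally on the lost answers or on the disclosed values.
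\end{IEEEproof}

\section{Concluding Remarks}

For known log-concave reputations on $[0,1/2]$ and tree-like allocations, we have shown that:
\begin{itemize}
\item MP approaches the optimal decision at a geometric rate that does not depend on the degrees, the reputations or the task difficulties;
\item performance is uniformly continuous under random loss of answers and random disclosure of reliabilities;
\item the true error probability and the true mutual information of an allocation can be estimated by simulating MP.
\end{itemize}
We have not optimized the constant $0.95$, and the bounds are informative only for fairly deep trees. Our results do not cover allocations with many short cycles or misspecified reputations, and they do not identify the best allocation.

\appendices

\section{Proof of Proposition~\ref{p:task}}\label{app:task}

Fix $\rho$ and call the task's message $m$. Define
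\[
y(x)=\frac{1-x^2}{1-\rho^2x^2}=1-(1-\rho^2)\chi_\rho(x),\qquad S=\sum_i\frac{u_i^2}{1-u_i^2}.
\]
We first show that
\begin{equation}\label{eq:lin}
\EE[S\,y(m)]\le\EE\chi_\rho(m).
\end{equation}
Condition on the inputs, and consider the same observations when $\tau$ has prior mean $\rho$ instead of $0$. Their law is multiplied by $1+\rho m$, and the posterior variance is $(1-\rho^2)(1-m^2)/(1+\rho m)^2$. Since $m$ is symmetric under the original law, the minimum mean square error is $(1-\rho^2)\EE y(m)$.

For $u_i>0$, the variable $z_i/u_i^2$ equals $\tau$ plus a centered noise of variance $(1-u_i^2)/u_i^2$. These noises are uncorrelated with each other and with $\tau$. The best affine estimator therefore has mean square error $(1-\rho^2)/(1+(1-\rho^2)S)$. Hence $(1+(1-\rho^2)S)\,\EE y(m)\le1$, which rearranges to~\eqref{eq:lin}.

Now insert $\Ws(\eta,\sigma)$ into~\eqref{eq:der}, with $c=\rho$. At a task we have $V=1-\mu^2$ and
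\[
1-M(z)^2=\frac{(1-\mu^2)(1-z^2)}{(1+z\mu)^2},\qquad M'(z)=\frac{1-M(z)^2}{1-z^2}.
\]

\emph{The coefficient of $\eta$.} The second derivative of $z\mapsto(1+z\mu)\chi_\rho(M(z))$ is $(1+z\mu)\chi_\rho''(M)M'^2$. Differentiating~\eqref{eq:pull} twice in $u$ thus gives
\[
\frac12\sum_{b=\pm\rho}\frac{V^2}{(1+b\mu)^3}N_{M(b)}(u)=\frac{u^2}{1-u^2}\,\EE_i\Big[(1-m^2)^2\,\frac{\chi_\rho''(m)}2\Big].
\]
By the definition of $C$, the bracket is at most $C(\rho)y(m)$. Summing over $i$ and using~\eqref{eq:lin}, the coefficient of $\eta$ is at most $C(\rho)\EE\chi_\rho(m)$.

\emph{The coefficient of $\sigma$.} We have
\begin{equation}\label{eq:y}
\frac12\sum_{b=\pm\rho}\frac{V^2}{(1+b\mu)^3(1-M(b)^2)}=\frac{y(\mu)}{1-\rho^2}.
\end{equation}
The coefficient is therefore $\sum_i\EE[u_i^2y(\mu_i)]/(1-\rho^2)$. From \eqref{eq:pull}, \eqref{eq:y} and $\chi_c(u)\le u^2/(1-c^2)$, we also get
\begin{equation}\label{eq:inc}
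y(\mu)-\EE_i\,y(m)\le u^2y(\mu).
\end{equation}
It follows that $u^2y(\mu)\le\frac{u^2}{1-u^2}\EE_i\,y(m)$. By \eqref{eq:lin} and~\eqref{eq:C}, the coefficient of $\sigma$ is at most $\EE\chi_\rho(m)/(1-\rho^2)\le\frac43C(\rho)\EE\chi_\rho(m)$. \hfill$\blacksquare$

\section{Properties of log-concave reputations}\label{app:lc}

\subsection{Variance bounds}

Let $f$ be a log-concave density on $[0,1]$, with mean $\mu$ and variance $V$. Write two independent samples as $Z+\Delta$ and $Z-\Delta$. Given $Z$, the density of $\Delta$ is proportional to $f(Z+x)f(Z-x)$. It is even and log-concave, so it is a mixture of uniform laws on intervals $[-d,d]$, with $d\le\min(Z,1-Z)$. Hence
\begin{equation}\label{eq:third}
\EE[\Delta^2|Z]\le Z^2/3 .
\end{equation}
Since $V=2\EE\Delta^2$ and $\EE Z^2=\mu^2+V/2$, we recover the classical bound
\begin{equation}\label{eq:cv}
V\le\mu^2 .
\end{equation}

With $R=\mu(1-\mu)$, we also have
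\begin{equation}\label{eq:var}
V\le\frac{2R^2}{1+2R}.
\end{equation}
To prove this, let $f_0\propto e^{\lambda\xi}$ be the density on $[0,1]$ with the same mean. As $f/f_0$ is log-concave, $f-f_0$ is nonnegative inside some interval $(x_1,x_2)$ and nonpositive outside it. Then $\int(\xi-x_1)(\xi-x_2)(f-f_0)\le0$, so $f_0$ has the larger variance.

For $\lambda=0$, $f_0$ satisfies \eqref{eq:var} with equality. Otherwise put $x=|\lambda|/2$ and $L(x)=\coth x-1/x$. Then $4R=1-L^2$, and four times the variance of $f_0$ equals $L'=1-L^2-2L/x$. Thus \eqref{eq:var} for $f_0$ is equivalent to
\[
G(x):=L(3-L^2)-x(1-L^2)\ge0 .
\]
This says that Cohen's approximation~\cite{Coh} overestimates $L^{-1}$. Near zero, $G(x)=x^3/135+O(x^5)$. At any positive zero of $G$ we would have $L'=(1-L^2)^2/(3-L^2)$, and hence $G'=L^2(1-L^4)/(3-L^2)>0$. So $G$ has no first positive zero, and \eqref{eq:var} follows.

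\subsection{Leaving out one answer}

Let $\nu\propto f(\xi)\prod_i(1+z_i\xi)$, with $|z_i|<1$, and let $M$ be its mean. Let $\nu_i$ be the law obtained by omitting factor $i$, with mean $\mu_i$ and variance $V_i$. All these laws are log-concave. We claim that
\begin{equation}\label{eq:loo}
\sum_i\frac{(M-\mu_i)^2}{V_i}\le1,\qquad\qquad\sum_i\frac{(M-\mu_i)^2}{\mu_i}\le\frac23M .
\end{equation}
The first inequality is a relative of the Brascamp--Lieb variance bound~\cite{BL}.

Take two independent samples $Z\pm\Delta$ from $\nu$. Given $Z$, the density of $\Delta$ is proportional to $f(Z+x)f(Z-x)\Lambda(x)$, where
\[
\Lambda=\prod_i\Lambda_i,\qquad\Lambda_i(x)=(1+z_iZ)^2-z_i^2x^2 .
\]
For $d\le\min(Z,1-Z)$ we have $\int_{-d}^d(x\Lambda)'\,dx=2d\Lambda(d)\ge0$. Mixing over $d$ as above gives
\[
\EE\Big[\sum_i\frac{2z_i^2\Delta^2}{\Lambda_i(\Delta)}\,\Big|\,Z\Big]\le1 .
\]
The density of $\nu\otimes\nu$ with respect to $\nu_i\otimes\nu_i$ is $\Lambda_i(\Delta)/(1+z_i\mu_i)^2$. Also, $M-\mu_i=z_iV_i/(1+z_i\mu_i)$. Multiplying the last display by $Z^j$ and taking expectations, we obtain
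\[
\sum_i\frac{(M-\mu_i)^2}{V_i^2}\,\EE_{\nu_i\otimes\nu_i}[2\Delta^2Z^j]\le M^j,\qquad j=0,1 .
\]
The case $j=0$ is the first inequality in~\eqref{eq:loo}. For $j=1$, Cauchy--Schwarz and~\eqref{eq:third}, under $\nu_i\otimes\nu_i$, give
\[
V_i^2\le\EE[2\Delta^2Z]\;\EE[2\Delta^2/Z]\le\tfrac23\mu_i\,\EE[2\Delta^2Z].
\]
This proves the second.

\section{Proof of Proposition~\ref{p:worker}}\label{app:worker}

\subsection{Reduction to a single answer}

If the reputation is a point mass, the message is constant and there is nothing to prove. Otherwise, by~\eqref{eq:der} and the formula for $\chi_c''$, it suffices to show that, for fixed inputs and every $|c|<1$,
\begin{equation}\label{eq:goal}
\sum_i\EE\left[\frac{V_i^2\,C(\rho_i)\chi_{\rho_i}(u_i)}{(1+c\mu_i)^3}\right]\le\kappa\,\EE\left[\frac{M^2(1-M^2)}{(1+cM)^3}\right],\qquad\rho_i=M_i(c).
\end{equation}
Define
\[
\psi_i(x)=\begin{cases}3x/(2\mu_i),&x\le1/3,\\ x^2/V_i,&x>1/3.\end{cases}
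\]
By~\eqref{eq:loo}, $M^2\ge\sum_i(M-\mu_i)^2\psi_i(M)$. Insert this into the right side of~\eqref{eq:goal}. We compare the two sums term by term, under $\EE_i$, and drop the index $i$.

Put
\[
\alpha=M(-1)=\mu-\frac V{1-\mu},\qquad\beta=M(1)=\mu+\frac V{1+\mu},
\]
so that $0<\alpha\le\rho\le\beta<1$. By~\eqref{eq:sym},
\[
1-M(z)^2=\frac{(1-\mu^2)(1+z\alpha)(1+z\beta)}{(1+z\mu)^2},\qquad1+cM(z)=\frac{(1+c\mu)(1+z\rho)}{1+z\mu}.
\]
The powers of $1+z\mu$ cancel, and we find
\[
\EE_i\left[\frac{(M-\mu)^2\psi(M)(1-M^2)}{(1+cM)^3}\right]=\frac{V^2\chi_\rho(u)}{(1+c\mu)^3}\,Q,
\]
where
\[
Q=(1-\mu^2)\sum_{z=\pm u}\omega_zK_z\,\psi(M(z)),\qquad\omega_z=\frac{1-z\rho}2,\qquad K_z=\frac{(1+z\alpha)(1+z\beta)}{(1+z\rho)^2}.
\]
Since $1.06\,\kappa>1$, it remains to prove that
\begin{equation}\label{eq:Q}
Q\ge1.06\,C(\rho).
\end{equation}

\subsection{Preliminary bounds}

From~\eqref{eq:var}, which also implies $V\le R/3$, we have
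\begin{equation}\label{eq:ab}
\alpha\ge\frac\mu{1+2R},\qquad\frac\alpha V\ge\frac1{2\mu(1-\mu)^2},\qquad\beta\le\bar\beta(\mu):=\frac{2\mu(2+\mu)}{3(1+\mu)},
\end{equation}
and $\bar\beta$ is increasing.

Moreover, $V\le2\mu/9$. By~\eqref{eq:var}, this follows from $R(7-9\mu)\le1$. That inequality is trivial for $\mu\ge7/9$. For smaller $\mu$, the inequality of arithmetic and geometric means (AM--GM) gives $(16\mu)(7-7\mu)(7-9\mu)\le(14/3)^3<112$. Consequently,
\begin{equation}\label{eq:psi}
\psi(x)\ge\frac{3x}{2\mu}\quad\text{for all }x\ge0 .
\end{equation}

Write $M_\pm=M(\pm u)$ and $B=\mu^2+V$. Since $B\ge\mu^2$,
\begin{equation}\label{eq:prod}
M_+M_-=\frac{\mu^2-u^2B^2}{1-u^2\mu^2}\ge\frac{\mu^2-B^2}{1-\mu^2}=\alpha\beta .
\end{equation}

We use two lower bounds on $Q$. We have $4\omega_u\omega_{-u}K_uK_{-u}=(1-u^2\alpha^2)(1-u^2\beta^2)/(1-u^2\rho^2)\ge1-\beta^2$. So AM--GM gives
\begin{equation}\label{eq:Q1}
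Q\ge(1-\mu^2)\sqrt{(1-\beta^2)\,\psi(M_+)\psi(M_-)} .
\end{equation}
Next, $1+z\rho$ is a fixed convex combination of $1+z\alpha$ and $1+z\beta$. Hence
\[
\sum_z\frac{\omega_z}{K_z}\le\frac{1-u^2\rho^2}{1-u^2\beta^2}\le\frac{1-\rho^2}{1-\beta^2}.
\]
As the weights $\omega_z$ sum to one, Cauchy--Schwarz gives
\begin{equation}\label{eq:Q2}
(1-\rho^2)Q\ge(1-\mu^2)(1-\beta^2)\min_\pm\psi(M_\pm).
\end{equation}

Finally, let $g(x)=x\sqrt{1-x^2}/C(x)$. It increases for $x^2\le1/5$. For $v=x^2\ge1/5$ it equals $16[v(1-v)]^{3/2}/(1+3v)^2$, whose derivative has the sign of $1-3v-2v^2$. So $g$ is unimodal, with its peak beyond $1/2$. We need the values
\[
g(\tfrac12)=0.4241\ldots,\quad g(\tfrac59)=0.4251\ldots,\quad g(\tfrac{35}{52})=0.3546\ldots,\quad g(\tfrac{32}{45})=0.3156\ldots
\]

\subsection{Proof of \eqref{eq:Q}}

\emph{Case 1: $\mu\le1/3$.} Here $\beta\le7/18$, so $C(\rho)=1$. Also $B/\mu\le1/3+2/9=5/9$. By \eqref{eq:psi}--\eqref{eq:Q1},
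\[
Q\ge\frac32\sqrt{(1-\mu^2)(1-\beta^2)(1-B^2/\mu^2)}\ge\frac32\sqrt{\frac89\cdot\frac{275}{324}\cdot\frac{56}{81}}>1.08 .
\]

\emph{Case 2: $1/3<\mu\le1/2$.} Here $M_+>1/3$, so $\psi(M_+)\psi(M_-)\ge3M_+^2M_-/(2\mu V)$.

The function $M(z)$ is positive and concave. Hence $M_+^2M_-$ is log-concave in $u\in[0,1]$, and is at least $\min(\mu^3,\alpha\beta^2)$. Since $\alpha+2\beta-3\mu=V(1-3\mu)/(1-\mu^2)\le0$, AM--GM shows that this minimum is $\alpha\beta^2$. Using \eqref{eq:ab}, \eqref{eq:Q1} and $C(\rho)\le C(\beta)$,
\[
\frac Q{C(\rho)}\ge\frac{\sqrt3}2\,\frac{1+\mu}\mu\,g(\beta).
\]
We have $\mu\le\beta\le5/9$ and $g(5/9)>g(1/2)$, so $g(\beta)\ge g(\mu)$. Also $C(\mu)\le C(1/2)=49/48$. Therefore
\[
\frac Q{C(\rho)}\ge\frac{\sqrt3}2\cdot\frac{48}{49}\,(1+\mu)\sqrt{1-\mu^2}.
\]
The right side increases on $[1/3,1/2]$ and exceeds $1.066$ at $\mu=1/3$.

\emph{Case 3: $1/2<\mu\le2/3$.} Now $\alpha>1/3$, so $\psi(M_\pm)=M_\pm^2/V$. By \eqref{eq:ab}, \eqref{eq:prod} and~\eqref{eq:Q1},
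\[
\frac Q{C(\rho)}\ge\frac{1+\mu}{2R}\,g(\beta),
\]
and the first factor increases with $\mu$. If $\mu\le5/8$, then $1/2<\beta\le35/52$, and the bound is at least $3g(35/52)>1.063$. If $\mu>5/8$, then $1/2<\beta\le32/45$, and the bound is at least $\frac{52}{15}g(32/45)>1.09$.

\emph{Case 4: $\mu>2/3$.} Now $\alpha\ge6/13$, so $\psi(M_\pm)\ge\alpha^2/V$ and $\rho^2>1/5$. Note that $1-\bar\beta=(1-\mu)(3+2\mu)/(3(1+\mu))$. By \eqref{eq:ab} and~\eqref{eq:Q2},
\[
(1-\rho^2)Q\ge F(\mu):=\frac{(3+2\mu)(1+\bar\beta(\mu))}{6(1+2R)},
\]
and $F$ increases on $[2/3,1]$.

The function $(1-\rho^2)C(\rho)=(1+3\rho^2)^2/(16\rho^2)$ is convex in $\rho^2$. It is thus at most the larger of its values at $\rho^2=1/5$, where it equals $4/5$, and at any upper bound for $\rho$. On each interval below we evaluate $F$ at the left end and $\bar\beta$ at the right end:
\[
\begin{array}{c|cccc}
\mu&[2/3,\,0.7]&[0.7,\,0.75]&[0.75,\,0.8]&[0.8,\,1]\\ \hline
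F(\mu)\ \ge&0.855&0.899&0.974&1.062\\
(1-\rho^2)C(\rho)\ \le&0.800&0.824&0.853&1
\end{array}
\]
In every column the ratio exceeds $1.06$. This proves~\eqref{eq:Q}. \hfill$\blacksquare$

\section{Proof of Propositions~\ref{p:mi} and~\ref{p:hs}}\label{app:last}

\subsection{Mutual information}

We use the area argument, as in~\cite{ACGP}. Order the tasks by independent uniform marks in $[0,1]$ and apply the chain rule. This gives
\[
H(\tauv|\Am)=\sum_t\int_0^1\EE\,H_b\Big(\frac{1+m^*_{t,s}}2\Big)\,ds,
\]
where $m^*_{t,s}$ is the optimal estimate when each other solution is supplied with probability $s$.

The extra workers of Remark~2 create no cycles. So Proposition~\ref{p:main} gives $\frac12\EE|m^*_{t,s}-m^{(n)}_{t,s}|\le\kappa^{(n-1)/2}$. The result follows from $|H_b(x)-H_b(x')|\le H_b(|x-x'|)\le2\sqrt{|x-x'|}$ and Jensen's inequality. \hfill$\blacksquare$

\subsection{Hammer-spammer classes}

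Take $\ell=\lceil8/(\epsilon h)\rceil$ and $r=\lceil4\log_2(2\ell)\rceil$. Choose $h\le1/2$ so small that $6\ell h^2\le\min(1/r,\epsilon^2)$.

\emph{Message passing.} A worker's message is $M=h\Pi/(1-h+h\Pi)$, where $\Pi=\prod_i(1+z_i)$. The law of the $z_i$ has density $1-h+h\Pi$ with respect to uniform signs. Hence
\[
\EE M^2\le\frac{h^2}{1-h}\prod_i(1+\EE u_i^2).
\]
At a task, \eqref{eq:inc} with $\rho=0$, applied to one input at a time, gives the subadditivity bound $\EE m^2\le\sum_i\EE u_i^2$ of~\cite{EKPS}. By induction from the leaves, every worker has $\EE M^2\le2eh^2$, and every task has $\EE m^2\le6\ell h^2\le1/r$. Therefore $P^{(n)}_{e,t}\ge(1-\epsilon)/2$.

\emph{Optimal decision.} Say that a worker \emph{agrees} with a candidate solution vector if all her answers match it. Select a vector with which the most workers agree.

Let $j=\lceil2T/r\rceil$. There are $T\ell/r$ workers, and a spammer agrees with a given vector with probability $2^{-r}$. The probability that $j$ spammers agree with some common vector is thus at most
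\[
2^T\binom{T\ell/r}{j}2^{-jr}\le2^T(e\ell/2)^j\,2^{-jr}\le2^{T-3jr/4}\le2^{-T/2}.
\]
All hammers agree with the true vector. So, outside this event, at most $2T/r$ hammers disagree with the selected vector, and they give at most $2T$ answers in total.

Every hammer assigned to a wrongly decided task is among them. Hence at most $4T/(h\ell)$ wrongly decided tasks have $h\ell/2$ or more hammers. By Chebyshev's inequality, a task has fewer than $h\ell/2$ hammers with probability at most $4/(h\ell)$. The average error probability of this rule, and so of the optimal one, is at most $8/(h\ell)+2^{-T/2}\le\epsilon+2^{-T/2}$. \hfill$\blacksquare$

\end{document}
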